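\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Sequential choice functions and Arrow's theorem for committees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Suppose that the linear orders of several voters are aggregated into a cardinally monotone Plott choice function, subject to Arrow's independence and the Pareto condition, and that at least two candidates are sometimes rejected. We prove that every choice is then sequential: each voter makes a fixed number of picks, although their order may vary. When no voter has more than one pick, these rules are exactly those which choose the candidates matched in a stable marriage with fixed priorities.

\section{Introduction}

An agent is sequential if it fills its $q$ places one after another, each by a linear order \cite{CY,KS}. Danilov \cite{D} showed that in a stability problem such an agent can be replaced by $q$ linear agents. This may look like a very special case, since Plott choice functions with a quota need not be sequential \cite{CY}. One expects that a firm with several criteria, or a board with several voters, can build its choice function in many other ways, for example by voting.

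We show that under Arrow's conditions it cannot. Let the choice from a menu depend only on the voters' orders on that menu, and let no candidate be chosen ahead of one whom all voters prefer. Let the choice function be Plott and cardinally monotone, as is usual in the theory of stability, and let it sometimes reject two candidates. Then there is a quota $q$, each of the $q$ seats belongs to a fixed voter, and every choice is obtained by letting the owners pick in some order (Theorem 1). For $q=1$ this is Arrow's theorem \cite{A} for linear orders. His three alternatives become $q+2$, and this number cannot be lowered.

If the seats have different owners, we find all the rules. Each candidate has a fixed ranking of the owners, and the chosen candidates are those matched in the resulting Gale--Shapley market (Theorem 2). So stable marriage is forced by axioms which mention neither a matching nor preferences of candidates. The neutral rules of this kind are exactly the sequential functions. Finally, for rules with a quota, neutrality can replace the Pareto condition in Theorem 1 if seats may also belong to reversed orders (Theorem 3). This is an analogue of Wilson's theorem \cite{W}.

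Plott \cite{P} proposed path independence as a way around Arrow's theorem. Results on the power of voters under this condition, such as those of \cite{BBKS}, concern two-element menus, from which a function with quota $q\ge2$ takes everything. The dictatorship theorems for set-valued choice in \cite{EM,MT} assume that a winner who withdraws is not replaced while other winners remain, which excludes such quotas. Fey \cite{F} obtains a single dictator for choices of fixed size, in a model where ballots are unordered sets. Sequential choice is characterized in \cite{DDY} by varying the quota, with the orders recovered from the choices. Serial dictatorship \cite{S} and deferred acceptance \cite{KM} have been characterized as rules whose outcome says who gets what. Here only the chosen set is given, and the seats and their owners have to be deduced.

Section 2 contains the definitions, and Section 3 the theorems. Section 4 applies them to stability problems. The assumptions are discussed in Section 5, and the theorems are proved in Section 6.

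\section{Choice functions and rules}

\subsection{Plott and sequential choice functions}

Let $X$ be a finite set of $m$ \emph{candidates}. Its subsets are \emph{menus}; we write $A+x$ and $A-x$ for adding and deleting an element. A \emph{choice function} (CF) assigns to each menu $A$ a subset $C(A)$. The other elements of $A$ are \emph{rejected}. A CF is \emph{Plott} if it has two properties.\medskip

\emph{Consistency.} If $C(A)\subseteq B\subseteq A$, then $C(B)=C(A)$.

\emph{Substitution.} If $B\subseteq A$, then $C(A)\cap B\subseteq C(B)$.\medskip

It is \emph{cardinally monotone} if $B\subseteq A$ implies $|C(B)|\le|C(A)|$, and it has \emph{quota} $q$ if $|C(A)|=\min(|A|,q)$ for all $A$. A menu is \emph{acceptable} if $C(A)=A$. For a Plott CF all subsets of $C(A)$ are acceptable.

We shall constantly use the following facts about a Plott CF with quota $q$. A menu of size $q+1$ has one rejected element, its \emph{loser}. A menu of size $q+2$ has two. The loser of any of its submenus of size $q+1$ is one of these two, and when one of the two is deleted, the other becomes the loser.

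The sequential application of CFs \cite{D} is the associative operation
$$(F*G)(A)=F(A)\cup G(A-F(A)).$$
A \emph{linear} CF takes the best element in a linear order. A product of $q$ linear CFs is called \emph{sequential}; it is a Plott CF with quota $q$ \cite{CY,D}.

\subsection{Rules}

Let $N=\{1,\dots,n\}$ be the set of \emph{voters}. A \emph{profile} $P=(>_i)_{i\in N}$ is a family of linear orders on $X$, and $L_i$ is the linear CF of $>_i$. We say that $x$ \emph{dominates} $y$ if $x>_iy$ for all $i$. A \emph{chain} is a set which all voters order alike. We write it as a word, from the best element to the worst.

A \emph{rule} assigns a CF $C_P$ to every profile $P$. Consider three conditions.\medskip

\emph{Independence.} $C_P(A)$ depends only on the restriction of $P$ to $A$.

\emph{Pareto condition.} If $x\in A$ dominates $y\in C_P(A)$, then $x\in C_P(A)$.

\emph{Neutrality.} $C_{\sigma P}(\sigma A)=\sigma C_P(A)$ for every permutation $\sigma$ of $X$.\medskip

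\textbf{Definition.} A rule is \emph{regular} if it is independent and every $C_P$ is a cardinally monotone Plott CF. It has \emph{quota} $q$ if every $C_P$ has quota $q$.\medskip

We usually omit the index $P$. For Paretian rules a quota need not be assumed. To show this we use a lemma on words, which will be needed again later.\medskip

\textbf{Lemma 1.} \emph{Consider the words of $r$ distinct letters in an alphabet of more than $r$ letters. Any such word can be turned into any other by repeating any one of the following operations:}

a) \emph{append an unused letter and delete one of the old letters;}

b) \emph{insert an unused letter anywhere and delete the last letter;}

c) \emph{replace a letter by an unused one.}\medskip

Proof. a) Let the target be $g_1\dots g_r$, and let the current word end with $g_1\dots g_{t-1}$. If $g_t$ is unused, append it and delete the first letter. Otherwise append an unused $u$ and delete $g_t$, then append $g_t$ and delete $u$. Now the word ends with $g_1\dots g_t$.

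b) The inverse of an operation a) is an operation b).

c) Correct the places one by one. If the required letter stands elsewhere, first replace it there. $\Box$\medskip

\textbf{Proposition 1.} \emph{Suppose that a regular Paretian rule rejects at least two candidates from some menu under some profile. Then it has a quota $q\le m-2$.}\medskip

Proof. Let $1\le k<m$, and let some $k$-set be acceptable under some profile. We claim that all $k$-sets are acceptable under all profiles.

Add a candidate $u$, in any position, to an acceptable $k$-set $S$. Since $|C(S+u)|\ge k$, the Pareto condition shows that we can obtain an acceptable $k$-set from $S+u$ by deleting an element which dominates no other. Do this $k$ times, always with the newcomer on top of all orders. The result is an acceptable chain. By Lemma 1b), every chain of length $k$ is acceptable.

Now let $w_1,\dots,w_k$ carry an arbitrary profile, and let $w_{k+1}$ be another candidate. Start from the chain $w_{k+1}w_k\dots w_2$. Introduce $w_1,\dots,w_k$ in turn, in their prescribed mutual positions and above what remains of the chain. The arrival of $w_t$ expels $w_{t+1}$. This proves the claim.

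By substitution, $q=|C_P(X)|\le m-2$ for some $P$. Under this $P$ a $q$-set is acceptable and no $(q+1)$-set is. By the claim, under every profile all $q$-sets are acceptable and no $(q+1)$-set is. Cardinal monotonicity now gives the quota. $\Box$

\subsection{Marriage rules}

Fix a set $M\subseteq N$ of $q$ voters and, for each $x\in X$, a linear order $\rhd_x$ on $M$, the \emph{priority} of $x$. A profile and a menu $A$ define a marriage market between $M$ and $A$, in which everyone prefers any partner to none. A matching is \emph{stable} if no voter and candidate prefer each other to their partners.

We use three classical facts \cite{GS,GSo}. A stable matching exists. All stable matchings cover the same agents. When new candidates arrive, no old candidate becomes better off in the candidate-optimal stable matching.

Let $G_P(A)$ be the set of candidates covered by a stable matching. We call $G$ a \emph{marriage rule}.\medskip

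\textbf{Proposition 2.} \emph{A marriage rule is regular and Paretian, and has quota $q$.}\medskip

Proof. Independence and the quota are clear. An unmatched candidate stays unmatched in a larger menu, which is substitution. Substitution and the quota imply consistency. If an unmatched $x$ dominated the partner of $i$, the pair $(i,x)$ would block. $\Box$\medskip

If all candidates have the same priority $i_1\rhd\dots\rhd i_q$, then $G_P=L_{i_1}*\dots*L_{i_q}$.

\section{Seats and their owners}

From now on $q\ge1$, since a rule with quota $0$ chooses nothing.\medskip

\textbf{Theorem 1.} \emph{Let $C$ be a regular Paretian rule with quota $q\le m-2$. There are non-negative integers $q_i$, $i\in N$, with sum $q$ and with the following property. For every profile $P$ and every menu $A$,}
$$C_P(A)=(L_{i_1}*\dots*L_{i_q})(A)$$
\emph{for some sequence $i_1,\dots,i_q$ in which each voter $i$ occurs exactly $q_i$ times. The sequence may depend on $P$ and $A$; the numbers $q_i$ do not.}\medskip

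We say that $i$ \emph{owns $q_i$ seats}. These numbers are unique, because $q_i$ is the largest $k$ such that the $k$ best candidates of $i$ are always chosen. Indeed, any such sequence takes the $q_i$ best. On the other hand, let the voters put on top disjoint sets of sizes $q_1,\dots,q_n$. Any further candidate is then rejected, even if $i$ ranks it in place $q_i+1$.

In particular, however many voters there are, at most $q$ of them own seats. Every chosen candidate is preferred to all the rejected ones by one of these owners.\medskip

\textbf{Theorem 2.} \emph{Let $q\le m-2$. The regular Paretian rules with quota $q$ in which no voter owns more than one seat are exactly the marriage rules with $|M|=q$. The set $M$ and the priorities are determined by the rule.}\medskip

So there are $\binom nq(q!)^m$ such rules. The uniqueness shows that in a neutral one all candidates have the same priority. This gives an axiomatic description of the product of linear CFs.\medskip

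\textbf{Corollary.} \emph{Let a regular, Paretian and neutral rule have quota $q\le m-2$, and let no voter always get her two best candidates. Then there are distinct voters $i_1,\dots,i_q$ such that $C_P=L_{i_1}*\dots*L_{i_q}$ for all $P$.}\medskip

Without the Pareto condition a rule may use the orders backwards. Let $N^\pm$ consist of the $n$ voters and their $n$ \emph{reverses}, the reverse of $i$ having the order opposite to $>_i$.\medskip

\textbf{Theorem 3.} \emph{Let $C$ be a regular neutral rule with quota $q\le m-2$. Then the conclusion of Theorem 1 holds with $N^\pm$ in place of $N$.}\medskip

The proofs are given in Section 6.

\section{Stability problem}

We use the setting of \cite{D}. There is a finite set $E$ of contracts, and each agent $a$ has a Plott CF $C_a$ on the set $E(a)$ of contracts in which it takes part. For $S\subseteq E$ put $S(a)=S\cap E(a)$. A contract $e$ is \emph{desirable} for $a$ if $e\in C_a(S(a)+e)$. The system $S$ is \emph{stable} if each $S(a)$ is acceptable and no contract outside $S$ is desirable for all its participants.

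Suppose that agent $0$ is governed by a board. That is, $X=E(0)$ and $C_0=C_P$, where $C$ is a rule as in Theorem 1. Suppose also that every contract in $E(0)$ has another participant.\medskip

\textbf{Proposition 3.} a) \emph{Each stable system remains stable when $C_0$ is replaced by a suitable product $L_{i_1}*\dots*L_{i_q}$ in which each $i$ occurs $q_i$ times.}

b) \emph{Let all $q_i\le1$. Replace agent $0$ by the $q$ owners, with the linear CFs $L_i$, and replace each $e\in E(0)$ by copies $e_i$, one for each owner. Let every other agent choose contracts as before, taking the $\rhd_e$-best available copy of each chosen $e\in E(0)$. Then the stable systems of the original problem are exactly the projections of the stable systems of the new one.}\medskip

Proof. Let $A(S)$ consist of $S(0)$ and of the contracts in $E(0)-S$ which are desirable for all their other participants. By substitution and consistency, the stability conditions that involve $C_0$ are equivalent to $C_0(A(S))=S(0)$. So a) is Theorem 1 for the menu $A(S)$.

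In b), a system $\widetilde S$ is acceptable to the other agents exactly when it has at most one copy of each contract and its projection $S$ is acceptable to them. A copy $e_i\notin\widetilde S$ is then desirable for all its participants other than $i$ in just two cases: $e\in A(S)-S$, or $e_j\in\widetilde S$ with $i\rhd_ej$. Hence the conditions that involve the owners say that the copies in $\widetilde S$ form a stable matching between $M$ and $A(S)$. A stable matching covering exactly $S(0)$ exists if and only if $G_P(A(S))=S(0)$, and $G_P=C_0$ by Theorem 2. The conditions for contracts outside $E(0)$ are the same in both problems. $\Box$\medskip

The construction in b) is that of \cite{D}, except that the order of the copies may depend on the contract.

\section{Discussion}

The bound $q\le m-2$ is sharp. If $m=q+1$, reject from $X$ a candidate with the lowest Borda score, breaking ties in a fixed way, and accept all smaller menus. This rule is regular, Paretian and symmetric in the voters. For $n>q$ it cannot have seat numbers, since they would all be equal.

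Theorem 1 also needs each part of regularity. Without independence we could take the $q$ best candidates in the Borda order of the whole set $X$. Without cardinal monotonicity we could take the undominated candidates. Without substitution we could let voter 1 pick, and give the second pick to voter 2 or 3 according to the name of the first candidate.

Nor is it enough to require, in place of the Pareto condition, that a candidate dominated by $q$ others be rejected. Fix $z\in X$, let voter 1 pick her best candidate other than $z$, and then let voter 2 pick. This rule is regular with quota 2 and meets the weaker requirement. But voter 1 is guaranteed nothing, and voter 2 only her best candidate.

When a voter owns several seats, the order of picks can really vary.\medskip

\textbf{Example.} Let $n=q=3$ and $m\ge5$. Voter 1 takes her best candidate $a\in A$. If voters 1 and 2 have different best candidates in $A-a$, both are taken. If they have the same best candidate $x$, we apply to $A-a$ the CF $L_1*L_2$ when $a>_3x$, and $L_2*L_1$ otherwise.

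The rule is independent, Paretian and neutral. To check substitution, delete one candidate. If it is $a$, the new choice contains both $(L_1*L_2)(A-a)$ and $(L_2*L_1)(A-a)$. If it is the best in $A-a$ for voter 1 or 2, then the other candidate chosen from $A-a$ is now the best there for one of them, and is chosen again. In the remaining case the same product is applied as before. So the rule is regular.

Its seat numbers are $(2,1,0)$, and yet voter 3 affects the choice. Thus the rule is not given by a marriage market with any fixed priorities over the three seats.\medskip

The condition $a>_3x$ could be replaced by an arbitrary condition on $a$, $x$ and the profile on this pair. We do not classify the ways in which the order of picks can vary when some $q_i\ge2$.

\section{Proofs of Theorems 1, 2 and 3}

\subsection{Large configurations}

Our arguments use many auxiliary candidates, while $X$ may have only $q+2$. So we first extend the rule to larger sets. In this subsection the rule is regular, has quota $q\le m-2$, and is Paretian or neutral.

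A \emph{configuration} is a finite set of \emph{points}, of any size, with $n$ linear orders. If some points are given distinct names from $X$, they form a menu with a profile, and by independence the choice from them is defined. A \emph{state} is a set $S$ of $q$ points with distinct names. It \emph{rejects} a point $x\notin S$ if $x$, given some unused name, is the loser of $S+x$.\medskip

\textbf{Lemma 2.} a) \emph{Whether $x$ is the loser of $S+x$ does not depend on the name given to $x$.}

b) \emph{If $s\in S$ is the loser of $S+x$, then the state $S-s+x$ rejects $s$ and every point rejected by $S$.}

c) \emph{Let the rule be Paretian and let $S$ reject $x$. Then every point dominated by $x$ lies outside $S$ and is rejected by $S$.}\medskip

Proof. a) This is clear for a neutral rule. Let the rule be Paretian and let $x$ lose under the name $u$. Put a point $x'$ with another unused name $v$ immediately below $x$ in all orders. In $S+x+x'$ the point $x$ is rejected, and hence so is $x'$. So $x'$ is the loser of $S+x'$, which is $S+x$ with $x$ named $v$.

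b) The claim about $s$ is immediate. Let $S$ reject $y$. Then $y\ne x$, and we can give $y$ a name not used in $S+x$. Both $s$ and $y$ are rejected from $S+x+y$, so $y$ is the loser once $s$ is deleted.

c) Let $x$ dominate $y$. The Pareto condition for $S+x$ gives $y\notin S$. For $S+x+y$ it shows that both $x$ and $y$ are rejected. $\Box$\medskip

Call a $q$-subset $S$ of a configuration $A$ a \emph{committee} of $A$ if, under some naming of its points, it rejects every point of $A-S$. It is then a committee of every subconfiguration that contains it. For a menu $A\subseteq X$ of size at least $q$, the set $C(A)$ is a committee by consistency. In general there may be several committees, because different namings are allowed. Still, substitution survives in the following form.\medskip

\textbf{Lemma 3.} \emph{Let $B\subseteq A$ be configurations with $|B|\ge q$.}

a) \emph{For every committee $T$ of $B$ there is a committee $S$ of $A$ with $S\cap B\subseteq T$. In particular, $A$ has a committee.}

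b) \emph{For every committee $S$ of $A$ there is a committee $T$ of $B$ with $S\cap B\subseteq T$.}\medskip

Proof. It is enough to treat the case $|A-B|=1$.

a) If $T$ rejects the new point, take $S=T$. Otherwise apply Lemma 2b). Existence follows by starting from $|B|=q$.

b) Let $B=A-s$. If $s\notin S$, take $T=S$. Let $s\in S$, and fix a naming under which $S$ rejects $A-S$. Start with $T=S-s+x$, where $x\in B-S$ has a name not used in $S$. Examine the other points $y$ of $B-S$ one by one, giving $y$ a name not used in $S+x$. The choice from $S+x+y$ is $S$. So $S-s$ is chosen from $T+y$, and the loser of $T+y$ is $x$ or $y$. If it is $y$, keep $T$. If it is $x$, let $y$ take over the role of $x$. By Lemma 2b), the final $T$ rejects all of $B-T$, and it contains $S-s$. $\Box$

\subsection{Proof of Theorem 1}

The rule is now Paretian. As in the classical proofs of Arrow's theorem, we first oppose one voter to all the others and then use a Condorcet cycle.

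Let $H_i$ be the configuration made of two chains $Y$ and $Z$ of $q$ points each, where voter $i$ ranks all of $Y$ above $Z$ and the other voters rank all of $Z$ above $Y$.\medskip

\textbf{Lemma 4.} \emph{$H_i$ has exactly one committee.}\medskip

Proof. For words $\alpha,\beta$ in the alphabet $X$, with all letters distinct, let $(\alpha,\beta)$ be the menu made of these two chains, with $\alpha$ on top for $i$ and $\beta$ on top for the others. By the Pareto condition, the rejected candidates form a final segment of $\alpha$ and a final segment of $\beta$.

Call a pair of total length $q+1$ \emph{good} if its loser is the last letter of $\alpha$. A pair with empty $\beta$ is good. Let $k+1$ be the least length of $\alpha$ in a good pair, so $0\le k\le q$. We show that \emph{every} pair of total length $q+1$ with $|\alpha|\ge k+1$ is good.

Let $(\alpha,\beta)$ be good with $|\alpha|=k+1$, and let $u$ be an unused letter. In $(\alpha u,\beta)$ the last letter of $\alpha$ is rejected, and hence so is $u$. Therefore all of $\beta$ is chosen, and it stays chosen when any letter of $\alpha$ is deleted. So operation a) of Lemma 1, applied to $\alpha$, preserves goodness.

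Next insert $u$ anywhere in $\beta$, obtaining $\beta'$. One rejected candidate of $(\alpha,\beta')$ is the last letter of $\alpha$. If the other were also in $\alpha$, deleting the last letter of $\alpha$ would give a good pair with first word of length $k$. So the other is the last letter of $\beta'$, and deleting it gives a good pair. Thus operation b), applied to $\beta$, preserves goodness.

By Lemma 1a) and b), we may therefore replace any letter of either word by an unused one. By Lemma 1c), all pairs with $|\alpha|=k+1$ are good.

For $|\alpha|>k+1$ we use induction. Deleting the last letter of $\alpha$ from $(\alpha,\beta u)$ gives a good pair. Hence the last two letters of $\alpha$ are rejected from $(\alpha,\beta u)$. So $\beta$ is chosen there and also in $(\alpha,\beta)$, which is therefore good.

By Lemma 2c), a committee of $H_i$ consists of the first $l$ points of $Y$ and the first $q-l$ points of $Z$, for some $l$. If $l<k$, its rejection of the next point of $Y$ gives a good pair with $|\alpha|\le k$. If $l>k$, its rejection of the next point of $Z$ gives a pair with $|\alpha|\ge k+1$ which is not good. So $l=k$. $\Box$\medskip

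Let $q_i$ be the number of points of $Y$ in the committee of $H_i$.\medskip

\textbf{Lemma 5.} a) \emph{Let $S$ be a committee of $A$, and let $Y\subseteq A$ be a chain of $q$ points which voter $i$ ranks above the rest of $A$. Then $|S\cap Y|\ge q_i$.}

b) $\sum_iq_i\ge q$.\medskip

Proof. a) Add a chain $Z$ of $q$ points, immediately below $Y$ for $i$ and above all of $A$ for the other voters. By Lemma 3a) the new configuration has a committee $S'$ with $S'\cap A\subseteq S$. A point of $A-Y$ is dominated by all $q$ points of $Z$, so it is not in $S'$ by Lemma 2c). Thus $S'$ is a committee of $Y\cup Z=H_i$, and $|S'\cap Y|=q_i$.

b) If $n=1$, then $Y$ dominates $Z$ in $H_1$, and $q_1=q$. Let $n\ge2$. Take disjoint chains $Y_1,\dots,Y_n$ of $q$ points each. Let voter $j$ rank them in the order $Y_j,Y_{j+1},\dots,Y_{j-1}$, with indices modulo $n$, and let $S$ be a committee of their union. Only voter $i$ ranks $Y_i$ above $Y_{i-1}$, so $Y_i\cup Y_{i-1}$ is a copy of $H_i$. Lemmas 3b) and 4 give $|S\cap Y_i|\le q_i$. It remains to sum over $i$. $\Box$\medskip

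The next lemma combines Hall's theorem with the usual trading-cycle argument (see \cite{AS}).\medskip

\textbf{Lemma 6.} \emph{Let finitely many linear orders $>_i$ be given on $A$, with non-negative integers $q_i$ whose sum is at least $q$. Let $S$ be a proper subset of $A$ of size $q$, and let $U_i$ be the set of elements of $S$ which $i$ ranks above all of $A-S$. Put $U_K=\bigcup_{i\in K}U_i$. Suppose that for every set $K$ of indices}
\begin{equation}\label{hall}
|U_K|\ge\sum_{i\in K}q_i.
\end{equation}
\emph{Then $\sum_iq_i=q$, and $S=(L_{i_1}*\dots*L_{i_q})(A)$ for a sequence in which each $i$ occurs $q_i$ times.}\medskip

Proof. Taking all indices in (\ref{hall}) gives $\sum_iq_i=q$. Make $q_i$ clones of $i$. By Hall's theorem, $S$ can be assigned bijectively to the clones so that the clones of $i$ receive elements of $U_i$. Take such an assignment with the least sum of ranks, the best element having rank 1.

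Suppose that some clones have already left with their elements. Let each remaining clone point to its best remaining element of $A$. This element is at least as good as its own, so it lies in $S$ and belongs to a remaining clone. The pointers therefore contain a cycle. The cycle has length one, since otherwise trading along it would lower the sum of ranks. So some clone can make the next pick and obtain its own element. $\Box$\medskip

To prove Theorem 1, let $S=C_P(A)$. We may assume that $|A|>q$. By Lemmas 5b) and 6, only (\ref{hall}) has to be checked.

Let $x_i$ be the best element of $A-S$ for voter $i$. Add to $A$ disjoint chains $Y_1,\dots,Y_n$ of $q$ points each. Voter $i$ puts $Y_i$ immediately below $x_i$, and the other new chains at the very bottom. Then $x_i$ dominates $Y_i$, so $S$ is a committee of the enlarged configuration by Lemma 2c). For non-empty $K\subseteq N$ consider
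$$B=(S-U_K)\cup\bigcup_{i\in K}Y_i.$$
By Lemma 3b), $B$ has a committee $T$ containing $S-U_K$. Each $i\in K$ ranks $Y_i$ above the rest of $B$, so $|T\cap Y_i|\ge q_i$ by Lemma 5a). Therefore
$$q=|T|\ge q-|U_K|+\sum_{i\in K}q_i,$$
which is (\ref{hall}). $\Box$

\subsection{Proof of Theorem 2}

A marriage rule is regular and Paretian by Proposition 2. It always chooses the best candidate of each of the $q$ members of $M$, so each of them owns exactly one seat.

Conversely, let $C$ satisfy the assumptions, and let $M$ be the set of its $q$ owners. In this subsection we use only menus in $X$. We first recover the priorities.

Let $x\in X$ and $\emptyset\ne J\subseteq M$. An \emph{$(x,J)$-contest} is a menu of $q+1$ candidates, $x$ and $p_i$ $(i\in M)$, with a profile such that

1) each $i\in M$ ranks $p_i$ above all other $p_j$;

2) for $i\in M$, we have $x>_ip_i$ if and only if $i\in J$.

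\noindent The orders of the voters outside $M$ are arbitrary. In whatever order the owners pick, the first member $k$ of $J$ takes $x$, and every other owner $i$ takes $p_i$. So by Theorem 1 the loser is $p_k$ for some $k\in J$. We say that $k$ \emph{wins} the contest.\medskip

\textbf{Lemma 7.} \emph{If $k$ wins some $(x,J)$-contest and $k\in J'\subseteq J$, then $k$ wins every $(x,J')$-contest.}\medskip

Proof. Take an $(x,J)$-contest won by $k$. A \emph{move} replaces one $p_i$ by a candidate $u$ outside the menu and keeps the profile on the other $q$ candidates. We require the result to be an $(x,J)$-contest, or an $(x,J-i)$-contest with $i\ne k$.

We claim that $k$ still wins after a move. Merge the two profiles into a profile on $q+2$ candidates. If $J$ is unchanged, voter $i$ may order $u$ and $p_i$ either way. If $i$ leaves $J$, then $u>_ix>_ip_i$. So we can arrange that $u>_ip_i$ when $i\ne k$, and that $p_k>_ku$ when $i=k$. In any order of picks, an owner $h\ne i$ takes $x$ or $p_h$, and $i$ takes $x$ or the better of $u$ and $p_i$. By Theorem 1 the worse of these two is rejected. By substitution $p_k$ is rejected too. The rejected pair is thus $\{p_i,p_k\}$ if $i\ne k$, and $\{p_k,u\}$ if $i=k$. Deleting $p_i$ proves the claim.

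By moves we can reach some $(x,J')$-contest. It remains to connect any two $(x,J')$-contests by moves. Represent the orders of both by real numbers, with $x$ at $0$. For each owner $h$ put $p_h$ at $-1$ if $h\in J'$, and at $1$ otherwise. Take all the other numbers distinct. Then, if each $p_i$ takes its vector of numbers from either of the two contests, we still have an $(x,J')$-contest. So $q$ moves produce the required orders. Further moves that only rename produce the required names, by Lemma 1c) for the alphabet $X-x$. $\Box$\medskip

Let $k_1$ be the winner of the $(x,M)$-contests, $k_2$ the winner of the $(x,M-k_1)$-contests, and so on. Put $k_1\rhd_xk_2\rhd_x\cdots$. By Lemma 7, every $(x,J)$-contest is won by the $\rhd_x$-best member of $J$. The same holds in any marriage rule for its own priorities, which proves the uniqueness in the theorem.

Let $G$ be the marriage rule with the priorities just defined. It is enough to show that $C$ and $G$ agree on menus of size $q+1$. Indeed, any $y\in A-C(A)$ is then the $G$-loser of $C(A)+y$, so $G(A)\subseteq C(A)$, and these sets have equal size.

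Let $|A|=q+1$, let $\mu$ be a stable matching between $M$ and $A$, and let $y$ be the unmatched candidate. Call a candidate $b$ \emph{envied} if $b>_h\mu(h)$ for some $h\in M$. By stability, $y$ is not envied. We prove that $C$ rejects $y$ by induction on the number $t$ of envied candidates, for all menus, profiles and stable matchings at once.

If $t=0$, every owner is matched to her best candidate, and Theorem 1 applies.

Let $t\ge1$, and let $b=\mu(i)$ be envied. A \emph{reserve} for $i$ is a candidate $u\notin A$, placed immediately below $b$ by voter $i$ and below $\mu(h)$ by every other owner $h$. Replacing $b$ by $u$ in $\mu$ creates no new envy. So it gives a stable matching for $A-b+u$, with $y$ unmatched and with $t-1$ envied candidates. By induction $y$ is the loser of $A-b+u$. Substitution gives the following fact, for every stable matching with $t$ envied candidates.\medskip

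$(\dagger)$ \emph{When a reserve is added for an owner whose partner is envied, $C$ rejects the candidate that was unmatched.}\medskip

Suppose that the $C$-loser of $A$ is $z\ne y$. Add a reserve $u$ for $i$. By $(\dagger)$ the rejected candidates of $A+u$ are $y$ and $z$. So $z$ is the loser of $A'=A-y+u$. In $A'$ the matching $\mu$ is stable, has the same envied candidates, and leaves $u$ unmatched.

If $t=1$, then $A'$ is a $(b,J)$-contest. Here $p_i=u$, $p_h=\mu(h)$ for $h\ne i$, and $J$ consists of $i$ and the owners who envy $b$. By stability $i$ is the $\rhd_b$-best member of $J$. So the loser is $u$, not $z$, a contradiction.

If $t\ge2$, let $\mu(i')$ be another envied candidate. Add to $A'$ a reserve $u'$ for $i'$, ranked last by the other owners. This is possible because $m\ge q+2$. By $(\dagger)$, $u$ is rejected from $A'+u'$. But this menu also arises by adding the reserve $u$ to $A'-u+u'$, where $\mu$ is stable, has $t$ envied candidates and leaves $u'$ unmatched. So $u'$ is rejected as well, and so is $z$, by substitution. Three of $q+2$ candidates are rejected, a contradiction. $\Box$

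\subsection{Proof of Theorem 3}

The rule is now neutral, so names play no role. We first note that every configuration $A$ with at least $q$ points has exactly one committee. This follows by induction on $|A|$. Let $S\ne S'$ be committees and $s\in S-S'$. Then $S'$ is the committee of $A-s$, so it contains $S-s$ by Lemma 3b). Hence $S\cup S'$ has $q+1$ points and two losers, which is impossible.

Denote the committee by $C(A)$. By Lemma 3b), substitution holds for configurations of any size. We realize configurations as sets in $\mathbb R^N$ in which no two points share a coordinate.

Call a sequence of $2q+1$ points a \emph{line} if it is strictly monotone in each coordinate. Its subsequences of length $q+1$ are isomorphic, so the loser has the same place in all of them. The middle point of the line occupies this place in one of them. Hence \emph{the middle point of a line is rejected from every configuration containing the line.}

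Fix a $q$-set $S$, and call a point \emph{generic} if it shares no coordinate with a point of $S$. The set $D$ of generic points rejected by $S$ is open. Let $x,x'\in D$, and let a generic point $y$ lie weakly between them in each coordinate. There is a line with middle point $y$ whose other points lie in $D$, with $q$ of them near $x$ and $q$ near $x'$. All points of this line are rejected from its union with $S$. So $S$ is the committee of that union, and $y\in D$.

In particular, $D$ is closed under coordinatewise minimum and maximum. It therefore contains all generic points of the smallest coordinate box around any finite subset of $D$. No point of $S$ lies in the interior of such a box, for it would be the middle point of a line whose other points lie in $D$.

For $a\in N^\pm$ let $q_a$ be the minimum of $|C(A)\cap Y|$, over all configurations $A$ and all sets $Y$ of $q+1$ points which $a$ ranks above the rest of $A$.

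We claim that $\sum_aq_a\ge q$. Choose a minimizing pair $(A_a,Y_a)$ for each $a$. Place disjoint copies of them so that $A_a-Y_a$ lies in the open unit cube and $Y_a$ lies beyond the cube in the direction of $a$. Let $S$ be the committee of the union. Each $Y_a$ contains a rejected point, and the box around these $2n$ points contains the cube. So $S\subseteq\bigcup_aY_a$. By substitution $|S\cap Y_a|\le q_a$, and the claim follows.

Finally, let $S=C_P(A)$ with $|A|>q$. Enlarge the box around $A-S$ slightly in all directions. Since $D$ is open, all generic points of the new box are still rejected by $S$. For each $a\in N^\pm$ put a new set $Y_a$ of $q+1$ generic points in this box, close to the centre of the facet in the direction of $a$. The committee remains $S$.

Define $U_a$ and $U_K$ from $A$ as in Lemma 6. For non-empty $K\subseteq N^\pm$ let $B=(S-U_K)\cup\bigcup_{a\in K}Y_a$. By substitution, $C(B)$ contains $S-U_K$. Each $a\in K$ ranks $Y_a$ above the rest of $B$, so $|C(B)\cap Y_a|\ge q_a$. This gives (\ref{hall}), and Lemma 6 completes the proof. $\Box$

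\end{document}
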